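\documentclass[11pt,a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\uu}{\mathfrak{u}}
\newcommand{\uc}{{\mathfrak{u}^{\mathrm{c}}}}
\newcommand{\bh}{{\boldsymbol{h}}}
\newcommand{\bk}{{\boldsymbol{k}}}
\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\bxi}{{\boldsymbol{\xi}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{A short proof of the detection guarantee in bounded orthonormal product bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\small
K\"ammerer, Potts and Taubert showed that their dimension-incremental algorithm finds all large coefficients of a function in a bounded orthonormal product basis with high probability. We give a short proof, which consists of splitting one integral and taking a union bound. It uses no estimate of the cubature weights, of the coefficient tail, or of the supremum of the projection error, and the corresponding term disappears from the required number of detection iterations. We also show that the original statement omits a necessary hypothesis on the last step of the algorithm, and we prove what holds with and without it.

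\medskip
\noindent\textit{2020 AMS Mathematics Subject Classification}: 41A50, 42B05, 65D15, 65D40
\end{abstract}

\section{Introduction}

To approximate a function of many variables by a short basis expansion, one first has to locate its large coefficients. Dimension-incremental methods do so one coordinate at a time, while the remaining variables are frozen at $r$ random anchors. Potts and Volkmer \cite{PV} developed this approach for trigonometric polynomials, and K\"ammerer, Potts and Volkmer \cite{KPV} bounded the number $r$ in that setting. K\"ammerer, Potts and Taubert \cite{KPT} extended the method and its analysis to non-sparse functions in arbitrary bounded orthonormal product bases. Later work includes a variant with subsampled lattices \cite{BT} and applications to operator learning \cite{PT,NPT}.

The main result of \cite{KPT}, Theorem~3.5, states that the set $J$ of all indices with $|c_\bh|\ge 3\delta$ is detected with probability at least $1-\varepsilon$ if
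\begin{equation}\label{eq:old}
r\ge\Big(1+\frac32B^2|J|+\frac{B^3C}{2\delta}\sum_{\bh\notin J}|c_\bh|\Big)\log\frac{3d|J|}{\varepsilon}.
\end{equation}
Here $B$ bounds the basis functions and $C$ bounds the absolute sums of the cubature weights. At each anchor the algorithm computes a value $g+\Psi$, where $g$ is a short expansion and $\Psi$ is an error that is small in $L_1$. The proof in \cite{KPT} follows \cite{KPV} and applies a reverse Markov inequality to $g+\Psi$. This requires a bound on $\|\Psi\|_{L_\infty}$, obtained from the weights and the tail. The resulting quotient is then converted into \eqref{eq:old} by a chain of estimates, see \cite[Lem.~3.1, Cor.~3.2, Lem.~3.3]{KPT}.

We integrate $|g|$ instead of $|g+\Psi|$. Where detection fails, $|g|$ is bounded by the threshold plus $|\Psi|$. Where detection succeeds, $\Psi$ need not be looked at. Hence the set of good anchors carries two thirds of the $L_1$ mass of $g$, and a short expansion cannot concentrate that much mass on a small set. This replaces the three auxiliary results and leaves only the middle term in the bracket of \eqref{eq:old}.

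The non-concentration argument is not new. It is the one behind the $L_1$ uncertainty principle of Donoho and Stark \cite{DS}; see also \cite[Sec.~1.4]{RB}. The bound of a coefficient by the $L_1$ norm and the union bound over the steps are taken from \cite{KPV,KPT}. The former also underlies the anchor test in the recent sparse Fourier transform \cite{CL}. Our contribution is to apply the uncertainty argument on the set where the \emph{perturbed} expansion passes the threshold.

One correction is needed. Theorem~3.5 of \cite{KPT} bounds the projection error in every step except the last, whereas its proof treats the last step like the others. Without a bound there the statement is false, see Example~\ref{ex:last}. Theorem~\ref{thm:main} gives both the conclusion that follows from the printed hypotheses and the full conclusion once this bound is included.

We fix the notation below and recall the algorithm in Section~\ref{sec:alg}. The whole proof is in Section~\ref{sec:theory}. Section~\ref{sec:ex} contains two examples on the limits of the result.

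\subsection{Bounded orthonormal product bases}

For $j=1,\ldots,d$, let $\{\phi_{j,k}\}_{k\in\N}$ be an orthonormal basis of $L_2(\D_j,\mu_j)$, where $\mu_j$ is a probability measure. Assume $B_j:=\sup_k\|\phi_{j,k}\|_{L_\infty}<\infty$. Then $B_j\ge1$, and we put $B:=\prod_jB_j$.

For $\uu\subset\{1,\ldots,d\}$, let $(\D_\uu,\mu_\uu)$ be the product of the spaces with $j\in\uu$, and let $\uc$ be the complement of $\uu$. The functions $\Phi_{\uu,\bk}:=\bigotimes_{j\in\uu}\phi_{j,k_j}$ are orthonormal and essentially bounded by $B$. For $\uu=\emptyset$, the space is a single point and the only basis function is $1$. We write $\bh_\uu:=(h_j)_{j\in\uu}$ and $\Proj_\uu(S):=\{\bh_\uu:\bh\in S\}$, and we omit $\uu$ from $\Phi_{\uu,\bk}$ if $\uu=\{1,\ldots,d\}$.

As in \cite{KPT}, the target function is given pointwise by $f=\sum_{\bh\in\N^d}c_\bh\Phi_\bh$ with $\sum_\bh|c_\bh|<\infty$. For a threshold $\delta>0$, we want to detect the finite set
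\[
J:=\mathrm{I}_{3\delta}:=\{\bh\in\N^d:|c_\bh|\ge3\delta\}.
\]

\subsection{Projected coefficients and cubature rules}

A cubature rule $Q$ with nodes $\bxi_1,\ldots,\bxi_M\in\D_\uu$ and weights $w_1,\ldots,w_M$ is \emph{exact} for an index set $K$ if
\[
\sum_{j=1}^Mw_j\,\Phi_{\uu,\boldsymbol{l}}(\bxi_j)\,\overline{\Phi_{\uu,\bk}(\bxi_j)}=\delta_{\bk,\boldsymbol{l}}\qquad\text{for all }\bk,\boldsymbol{l}\in K.
\]
The approximated projected coefficient at the anchor $\bx\in\D_\uc$ is
\[
\hat f^Q_{\uu,\bk}(\bx):=\sum_{j=1}^Mw_j\,f(\bxi_j,\bx)\,\overline{\Phi_{\uu,\bk}(\bxi_j)},
\]
where $\bxi_j$ fills the coordinates in $\uu$ and $\bx$ fills the others. The \emph{projection error} $\Psi^Q_{\uu,\bk}(\bx)$ is the same sum with $f$ replaced by $\sum_{\bh\notin J}c_\bh\Phi_\bh$. It is denoted by $\Psi^{Q,J}_{\uu,\bk}$ in \cite{KPT}.

Suppose that $Q$ is exact for a set $K\supset\Proj_\uu(J)$ and that $\bk\in K$. Applying exactness to the finitely many terms of $f$ with $\bh\in J$ gives
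\begin{equation}\label{eq:split}
\hat f^Q_{\uu,\bk}=\sum_{\bh\in J_{\uu,\bk}}c_\bh\Phi_{\uc,\bh_\uc}+\Psi^Q_{\uu,\bk},
\qquad J_{\uu,\bk}:=\{\bh\in J:\bh_\uu=\bk\}.
\end{equation}
The basis functions in this sum are distinct, hence orthonormal in $L_2(\D_\uc,\mu_\uc)$.

\section{The nonlinear approximation algorithm}\label{sec:alg}

We restate \cite[Alg.~1]{KPT}. Its parameters are a finite search space $\Gamma\subset\N^d$, a detection threshold $\delta_+>0$, a number $r$ of detection iterations, and sparsities $s\le s_{\mathrm{local}}$. It runs through the $2d-1$ \emph{stages}
\[
\uu=\{1\},\ldots,\{d\},\ \{1,2\},\ldots,\{1,\ldots,d\}
\]
and does the following in each of them.
\begin{enumerate}
\item Form the candidate set $K_\uu$, where
\[
K_{\{t\}}:=\Proj_{\{t\}}(\Gamma),\qquad
K_{\{1,\ldots,t\}}:=\big(\mathrm{I}_{\{1,\ldots,t-1\}}\times\mathrm{I}_{\{t\}}\big)\cap\Proj_{\{1,\ldots,t\}}(\Gamma)\quad(t\ge2).
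\]
\item Construct a rule $Q$ that is exact for $K_\uu$. The construction may be random and may fail.
\item Draw $r$ anchors from $\mu_\uc$, independently of each other and of the past.
\item For each anchor $\bx$, select the $\bk\in K_\uu$ with $|\hat f^Q_{\uu,\bk}(\bx)|\ge\delta_+$, keeping at most the $s_{\mathrm{local}}$ largest values. Let $\mathrm{I}_\uu$ be the union of these selections.
\end{enumerate}
In the last stage no variable is frozen, so a single evaluation is made, and $s$ replaces $s_{\mathrm{local}}$. The output is $\mathrm{I}:=\mathrm{I}_{\{1,\ldots,d\}}$.

We adopt the standing assumption of \cite[Sec.~3.2]{KPT} that the sparsities are large enough never to discard an index of $\Proj_\uu(J)$ that has passed the threshold. This holds, for instance, if $s\ge|\Gamma|$.

\section{Theoretical detection guarantee}\label{sec:theory}

\subsection{The probability of a good anchor}

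\begin{lemma}\label{lem:anchor}
Let $\varphi_1,\ldots,\varphi_n$ be orthonormal on a probability space with measure $\nu$ and essentially bounded by $B$. Let $g=\sum_ia_i\varphi_i$, let $\|\Psi\|_{L_1}\le\delta_\Psi$, and let $\delta_+>0$ satisfy $3B(\delta_++\delta_\Psi)\le\max_i|a_i|$. Then
\[
\nu\big(\{|g+\Psi|\ge\delta_+\}\big)\ge\frac{2}{3B^2n}.
\]
\end{lemma}

\begin{proof}
Every coefficient satisfies $|a_i|=|\langle g,\varphi_i\rangle|\le B\|g\|_{L_1}$. Hence $\delta_++\delta_\Psi\le\frac13\|g\|_{L_1}$, and $|g|\le B^2n\|g\|_{L_1}$ almost everywhere. Outside the set $A:=\{|g+\Psi|\ge\delta_+\}$ we have $|g|\le\delta_++|\Psi|$. Therefore
\[
\|g\|_{L_1}\le\int_{A^{\mathrm c}}(\delta_++|\Psi|)\,\mathrm{d}\nu+\int_A|g|\,\mathrm{d}\nu
\le\Big(\frac13+B^2n\,\nu(A)\Big)\|g\|_{L_1}.
\]
Divide by $\|g\|_{L_1}>0$.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $\delta,\delta_\Psi>0$ and $\varepsilon\in(0,1)$, and let $J=\mathrm{I}_{3\delta}$ be non-empty. Run the algorithm of Section~\ref{sec:alg} with $\Gamma\supset J$, with $3B(\delta_++\delta_\Psi)<\min_{\bh\in J}|c_\bh|$, and with
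\begin{equation}\label{eq:new}
r\ge\frac32B^2|J|\log\frac{3d|J|}{\varepsilon}.
\end{equation}
Assume that the probability that any cubature construction fails is at most $\varepsilon/3$. Assume also that, in each stage $\uu$ before the last, every rule $Q$ that may be used satisfies
\begin{equation}\label{eq:psi}
\|\Psi^Q_{\uu,\bk}\|_{L_1(\D_\uc)}<\delta_\Psi\qquad\text{for all }\bk\in K_\uu\cap\Proj_\uu(J).
\end{equation}
Then the following holds with probability at least $1-\varepsilon$.
\begin{enumerate}
\item[(i)] The last candidate set contains $J$, and the output $\mathrm{I}$ contains every $\bk\in J$ with $|c_\bk+\Psi^Q_{\{1,\ldots,d\},\bk}|\ge\delta_+$.
\item[(ii)] If \eqref{eq:psi} also holds in the last stage, then $J\subset\mathrm{I}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Call a stage \emph{successful} if its rule is exact and $\Proj_\uu(J)\subset\mathrm{I}_\uu$. If all stages before $\uu$ are successful, then $\Proj_\uu(J)\subset K_\uu$, because $J\subset\Gamma$ and $\Proj_{\{1,\ldots,t\}}(J)\subset\Proj_{\{1,\ldots,t-1\}}(J)\times\Proj_{\{t\}}(J)$.

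Fix a stage $\uu$ before the last. Condition on the run up to the drawing of its anchors, and suppose that the earlier stages were successful and that $Q$ is exact. By \eqref{eq:split}, \eqref{eq:psi} and Lemma~\ref{lem:anchor}, each anchor detects a given $\bk\in\Proj_\uu(J)$ with probability at least $2/(3B^2|J_{\uu,\bk}|)$. The anchors are independent, so the stage is unsuccessful with conditional probability at most
\begin{equation}\label{eq:union}
\sum_{\bk\in\Proj_\uu(J)}\exp\Big(-\frac{2r}{3B^2|J_{\uu,\bk}|}\Big)
\le|J|\exp\Big(-\frac{2r}{3B^2|J|}\Big)\le\frac{\varepsilon}{3d}.
\end{equation}
Sum over the $2d-2$ possible positions of the first unsuccessful stage, and add $\varepsilon/3$ for the constructions. With probability at least $1-\varepsilon$, all rules are exact and all stages before the last are successful.

In that event the last candidate set contains $J$, and for $\bk\in J$ the last stage computes the number $c_\bk+\Psi^Q_{\{1,\ldots,d\},\bk}$ by \eqref{eq:split}. This proves (i). If \eqref{eq:psi} holds there, this number has modulus greater than $|c_\bk|-\delta_\Psi>\delta_+$, which proves (ii).
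\end{proof}

\begin{remark}
The hypotheses of \cite[Thm.~3.5]{KPT} imply those of Theorem~\ref{thm:main}. Indeed, \eqref{eq:old} implies \eqref{eq:new}. Moreover, the constructions that may fail in \cite{KPT} are those of the $d-1$ coupled stages, each with probability at most $\varepsilon/(3d)$. Part (ii) is thus the guarantee of \cite{KPT}, with the omitted hypothesis restored. The further assumptions $\delta_\Psi<\delta$ and $\sum_j|w_j|\le C$ made there are not needed.
\end{remark}

The proof is complete at this point. A less wasteful evaluation of the sum in \eqref{eq:union} also removes $|J|$ from the logarithm.

\begin{corollary}\label{cor:log}
Theorem~\ref{thm:main} remains true with \eqref{eq:new} replaced by $r\ge\frac32B^2|J|\log(3d/\varepsilon)$.
\end{corollary}

\begin{proof}
Put $\eta:=\varepsilon/(3d)<1/\mathrm{e}$. For $y\ge1$ we have $\eta^y\le\eta\,\mathrm{e}^{1-y}\le\eta/y$. Taking $y=|J|/|J_{\uu,\bk}|$ bounds the $\bk$-th summand in \eqref{eq:union} by $\eta\,|J_{\uu,\bk}|/|J|$. The sets $J_{\uu,\bk}$ partition $J$, so the sum is again at most $\eta$.
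\end{proof}

\section{Examples}\label{sec:ex}

The first example shows that the extra hypothesis in Theorem~\ref{thm:main}\,(ii) cannot be dropped.

\begin{example}\label{ex:last}
Take the Fourier basis on $\mathbb{T}^2$, indexed by $\mathbb{Z}^2$, so that $B=1$. Let
\[
f(x_1,x_2)=1-\frac1{100}\sum_{l=1}^{100}\mathrm{e}^{2\pi\mathrm{i}l(x_1+x_2)},\qquad
\delta=\frac13,\qquad\delta_+=\delta_\Psi=\frac18.
\]
Then $J=\{\boldsymbol{0}\}$, and we choose $\Gamma=J$. In every stage, use the rule with one node at the origin and weight $1$, which is exact for the zero index. In the stages $\{1\}$ and $\{2\}$, Parseval's identity gives $\|\Psi\|_{L_1}\le\|\Psi\|_{L_2}=\frac1{10}<\delta_\Psi$. The same bound holds for any other rule with $\sum_j|w_j|\le1$. So all printed hypotheses of \cite[Thm.~3.5]{KPT} hold with $C=1$ and large $r$. However, the last stage can only compute $f(0,0)=0$, and the output is always empty.
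\end{example}

Better bounds on $r$ are asked for in \cite[Sec.~5]{KPT}. The second example shows that the linear dependence on $|J|$ cannot be improved for general bases.

\begin{example}
Take the Walsh--Paley basis on $[0,1)^2$, for which $B=1$. For $n=2^m\ge2$, let
\[
f(x_1,x_2)=\sum_{l=0}^{n-1}\mathrm{wal}_l(x_2)=n\,\boldsymbol{1}_{[0,1/n)}(x_2),\qquad\delta=\frac13,
\]
and let $\Gamma=J=\{0\}\times\{0,\ldots,n-1\}$. Equispaced grids with $n$ points per coordinate give exact rules, and all projection errors vanish. The output is empty unless some anchor of stage $\{1\}$ lies in $[0,1/n)$. The failure probability is therefore at least $(1-1/n)^r\ge\mathrm{e}^{-r/(n-1)}$. Hence $r\ge(|J|-1)\log(1/\varepsilon)$ is necessary, while Corollary~\ref{cor:log} shows that $r\ge\frac32|J|\log(6/\varepsilon)$ is sufficient.
\end{example}

\section{Conclusion}

The detection guarantee follows from one fact: a short expansion in a bounded orthonormal system cannot concentrate its $L_1$ mass on a small set. The cubature rule enters only through \eqref{eq:split} and \eqref{eq:psi}, so the proof applies to any reconstruction method that has these two properties and is fixed before the anchors are drawn. We have not addressed how small the sparsity parameters may be, nor whether fewer iterations suffice for particular bases such as the trigonometric one.

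\end{document}
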